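# Deliberately Mismatched Predictor Feedback for Single-Input Plants: A Horizon Threshold at Twice a Long Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** A predictor feedback is computed from a model, and the model may be chosen wrong on purpose. We determine what this gains for controllable single-input plants with measured state, known matrices, an exponentially unstable mode, and an uncertain time-invariant delay distribution. Suppose the distribution ranges over a compact convex set, or over the discrete delays in an interval. Then some predictor stabilizes the whole family whenever any linear time-invariant controller with exponentially fading memory does. For a nominal delay $\delta\to\infty$, the benefit depends sharply on the length $h\ge\delta$ of the input history that the predictor uses. If $2\delta-h\to\infty$, no model asymptotically improves the delay-mismatch margin of the best exact predictor. If $h-2\delta\to\infty$, a wrong model asymptotically doubles that margin, and no such linear controller does better. For first-order plants the transition is found in closed form.

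## I. Notation

The open right half-plane, the open unit disc and the unit circle are $\mathbb C_+$, $\mathbb D$ and $\mathbb T$. The space of bounded holomorphic functions on $\mathbb C_+$ is $H^\infty$, and $\|f\|_\infty$ is the essential supremum of $|f|$ on the imaginary axis. A function is *real* if $f(\bar s)=\overline{f(s)}$. A tilde denotes the Laplace transform.

For a polynomial $b$, the relation $f\equiv g \pmod b$ means that $f-g$ vanishes at the zeros of $b$, with multiplicities. The polynomial of degree less than $\deg b$ congruent to $f$ is $[f]_b$.

We put $w(s)=(1-e^{-s})/s$, so that $w(0)=1$ and $|w|\le1$ on $\overline{\mathbb C}_+$.

## II. Introduction

### A. The problem

The plant is
$$\dot x(t)=Ax(t)+B\int u(t-\tau)\,\mu(d\tau),\tag{1}$$
where $x\in\mathbb R^n$, $u\in\mathbb R$, and $\mu$ is a finite real measure with compact support in $[0,\infty)$. Throughout, $(A,B)$ is known and controllable, and $A$ has an eigenvalue in $\mathbb C_+$. The measure $\mu$ is only known to lie in a family $\mathcal M$.

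Take any model $\dot x=\hat Ax+\int_{-h}^0d\hat\beta(\theta)u(t+\theta)$, where the vector measure $d\hat\beta$ consists of finitely many atoms and a piecewise continuous density. Its predictor feedback [1], [2] is
$$u(t)=F\Big(x(t)+\int_{-h}^0\hat Q(\theta)u(t+\theta)\,d\theta\Big),\qquad \hat Q(\theta)=\int_{-h}^\theta e^{\hat A(\tau-\theta)}d\hat\beta(\tau),\tag{2}$$
with $\hat A+\hat Q(0)F$ Hurwitz. We call (2) a *predictor with horizon $h$*. It is *exact* if the model is the nominal plant.

Ponomarev [3] proved that (2) stabilizes the plant if $A+Q(0)F$ is Hurwitz and $\hat Q$ is sufficiently close in $L^2$ to the plant's own kernel $Q$. In that analysis $\hat Q-Q$ is an error, and $h$ is any upper bound on the delays of plant and model. Both, however, are in the designer's hands. We ask:

- How much robustness can be gained by choosing a wrong model?
- How long must the horizon be to obtain it?

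The benchmark is the class of *linear controllers*
$$u(t)=\int_0^\infty\Phi(d\tau)\,x(t-\tau)+\int_0^\infty K(\tau)u(t-\tau)\,d\tau.\tag{3}$$
Here the real row measure $\Phi$ and the real function $K$ are absolutely integrable against $e^{\alpha\tau}$ for some $\alpha>0$. This class contains all predictors and, through coprime factorization, all proper finite-dimensional controllers.

### B. Previous results overview

Earlier work either analyzes a given predictor or optimizes over all controllers.

For a *given predictor*, tolerance to delay mismatch has been studied by frequency-domain methods [4], Lyapunov–Krasovskii functionals [3], [5], small-gain arguments [6], and matrix inequalities [7]. A mismatched delay is known to improve some performance indices of Smith predictors [8]. Mirkin and Raskin [9] showed that every stabilizing dead-time controller consists of an observer, a predictor and a free dynamic parameter. The law (2) has no such parameter and sees the state only through the number $Fx(t)$. A delay-free precedent for the sufficiency of a static state gain is $H^\infty$ state feedback [10].

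For *unrestricted controllers*, the usual question is the largest stabilizable delay interval starting at zero. Middleton and Miller [11] gave upper bounds that are tight in special cases. Lower bounds by analytic interpolation appear in [12], [13]. We know of no earlier comparison of the whole class (2) with the class (3), or of a threshold in the horizon.

Several tools are borrowed. Lemma 2 adapts the winding-number principle for $H^\infty$ optimization over noncircular sets, due to Helton and Marshall [14] (see also [15]); we give a direct proof that needs no smoothness. Lemma 3 combines the all-pass substitution of [11] with the conformal mapping method for gain margins [16]. Lemma 4 uses the reflected characteristic function of the Schur–Cohn test.

### C. Summary of the note

Section III describes predictors in the frequency domain. In Section IV, Theorem 1 shows that they stabilize every family that (3) can, provided the family is compact, connected, and satisfies a condition on its value sets. Convex families and delay intervals satisfy that condition.

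The *main result* is Theorem 2. For a long nominal delay $\delta$, the best mismatch margin is asymptotic to $1/\gamma(\delta)$ for horizons between $\delta$ and well below $2\delta$, and to $2/\gamma(\delta)$ for horizons well above $2\delta$. Here $\gamma$ is an explicit matrix norm. The first value is attained by exact predictors, and the second is optimal in the class (3). Theorem 3 resolves the transition for $n=1$.

The factor 2 has a simple intuition. Let $z$ stand for $e^{-s\delta}$ and $\vartheta$ for a real normalized mismatch. The polynomial $1+\vartheta z$ has no zeros in $\overline{\mathbb D}$ when $|\vartheta|<1$. For $0\le r<1$, the polynomial $1+\vartheta z+rz^2$ has none when $|\vartheta|<1+r$. The added term is a fictitious echo of the input at twice the delay.

## III. Characteristic function

Let $a(s)=\det(sI-A)$. The loop (1), (3) has the characteristic function
$$\chi_\mu=\det\begin{pmatrix}sI-A&-B\tilde\mu\\-\tilde\Phi&1-\tilde K\end{pmatrix}=D-N\tilde\mu,\tag{4}$$
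where
$$D=a(1-\tilde K),\qquad N=\tilde\Phi\operatorname{adj}(sI-A)B.$$
The controller *stabilizes* $\mathcal M$ if no $\chi_\mu$, $\mu\in\mathcal M$, vanishes in $\overline{\mathbb C}_+$. This is the usual criterion for exponential stability. For a predictor, $N$ is a nonzero polynomial of degree less than $n$, and $K(\tau)=F\hat Q(-\tau)$ is supported in $[0,h]$.

Families are nonempty, have a common bounded support, and carry the weak-* topology. On a compact family, $\tilde\mu(s)$ is jointly continuous, and $\chi_\mu/s^n\to1$ uniformly as $|s|\to\infty$ in $\overline{\mathbb C}_+$. If the family is also connected and no $\chi_\mu$ vanishes on the boundary line, then the number of zeros is independent of $\mu$. We refer to this as *zero exclusion*.

**Lemma 1.** Let $\mathcal M$ be compact, let $N$ be a real polynomial of degree less than $n$, and let $K\in L^1(0,\infty)$ be real. Suppose that $a(1-\tilde K)-N\tilde\mu\ne0$ in $\overline{\mathbb C}_+$ for all $\mu\in\mathcal M$. Then a predictor with $\hat A=A$ stabilizes $\mathcal M$. If $K$ is supported in $[0,h]$, its horizon can be taken to be $h$.

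*Proof.* Controllability gives $F$ with $N=F\operatorname{adj}(sI-A)B$. By compactness, $|\chi_\mu|\ge c(1+|s|)^n$ on $\overline{\mathbb C}_+$ for some $c>0$. We may therefore replace $K$ by an $L^1$-close smooth function with compact support in $(0,h)$. If $h$ was not prescribed, take it large enough.

If $Ay=py$, $Fy=0$ and $y\neq0$, then the determinant (4) vanishes at $p$. Hence $(F,A)$ is detectable, and in particular $F\ne0$. Choose $B_0$ with $A+B_0F$ Hurwitz, and set
$$\hat Q(\theta)=\frac{F^TK(-\theta)}{FF^T}\ \ (\theta<0),\qquad \hat Q(0)=B_0,\qquad d\hat\beta=d\hat Q+A\hat Q\,d\theta.$$
This model has a smooth density and one atom, and (2) is the required law. ∎

The essential restriction on predictors is thus that $N$ has at most $n-1$ zeros. The next lemma removes surplus zeros.

**Lemma 2.** For $\zeta\in\mathbb T$, let $\psi_\zeta$ map $\mathbb D$ conformally onto $U_\zeta\subset\mathbb C$, with $\psi_\zeta(0)=0$. Assume that $\psi_\zeta(z)$ is jointly continuous and $\psi_{\bar\zeta}(\bar z)=\overline{\psi_\zeta(z)}$. Let $b$ be a real polynomial of degree $k\ge1$ with all zeros in $\mathbb D$. Let $R_0$ be real, holomorphic in $\mathbb D$, continuous on $\overline{\mathbb D}$, and nonzero at the zeros of $b$, with $R_0(\zeta)\in U_\zeta$ on $\mathbb T$.

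Then there is a real $R$, holomorphic near $\overline{\mathbb D}$, such that $R\equiv R_0\pmod b$, $R(\zeta)\in U_\zeta\setminus\{0\}$ on $\mathbb T$, and $R$ has at most $k-1$ zeros in $\mathbb D$.

*Proof.* Put $\varphi_\zeta=\psi_\zeta^{-1}$ and $X_\zeta(t)=\psi_\zeta(t\overline{\mathbb D})$. By Rouché's theorem, the set $\{(\zeta,y):y\in U_\zeta\}$ is open and $\varphi_\zeta(y)$ is continuous on it. For $t<t'<1$, we have $X_\zeta(t)\subset X_{\zeta'}(t')$ whenever $\zeta,\zeta'$ are close.

Call a bounded real holomorphic function $R$ on $\mathbb D$ *$t$-admissible* if $R\equiv R_0\pmod b$ and $R(\zeta)\in X_\zeta(t)$ almost everywhere on $\mathbb T$. Let $t_*$ be the infimum of the $t$ for which such a function exists. The function $R_0$ shows that $t_*<1$.

*Step 1: the infimum is attained.* We claim that for $t<t'<1$ there is $\kappa>0$ such that every $t$-admissible $R$ satisfies
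$$R(z)\in X_\zeta(t')\quad\text{for } z\in\mathbb D,\ \zeta\in\mathbb T,\ |z-\zeta|<\kappa.\tag{5}$$
All these functions are bounded by one constant $C$. Fix $\zeta_0$ and $t<t_1<t_2<t'$. Runge's theorem and compactness give finitely many polynomials $P_i$ with $|P_i|\le1/2$ on $X_{\zeta_0}(t_1)$ and $\max_i|P_i|>1$ on $C\overline{\mathbb D}\setminus X_{\zeta_0}(t_2)$.

On a fixed arc around $\zeta_0$ we have $|P_i(R)|\le1/2$ almost everywhere. The Poisson formula gives $|P_i(R(z))|\le1$ near $\zeta_0$, uniformly in $R$. There $R(z)\in X_{\zeta_0}(t_2)$, and compactness of $\mathbb T$ yields (5).

Let $R_*$ be a locally uniform limit of a minimizing sequence. It satisfies (5) for every $t'>t_*$, with $\kappa$ depending on $t'$, so it is $t_*$-admissible. Since $R_*\not\equiv0$, we have $t_*>0$.

*Step 2: $R_*$ has at most $k-1$ zeros.* Otherwise there is a real polynomial $b_1$ of degree $k$ or $k+1$ whose zeros are zeros of $R_*$, with multiplicities. The function
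$$\pi_1(z)=\frac{b(z)b(1/z)}{b_1(z)b_1(1/z)}$$
is positive on $\mathbb T$. Because $\deg b_1\ge k$, the function $R_*\pi_1/b$ is bounded and holomorphic in $\mathbb D$.

Let $\lambda(\zeta,y)=\log\big(y\varphi_\zeta'(y)/\varphi_\zeta(y)\big)$, with $\lambda(\zeta,0)=0$. By Runge's theorem, a partition of unity and trigonometric approximation, $\lambda$ is a uniform limit of polynomials in $\zeta,\bar\zeta,y$ on $\{y\in X_\zeta(t_*)\}$. Hence $\lambda_*(\zeta)=\lambda(\zeta,R_*(\zeta))$ is within $\pi/4$ of a function $G_1+\overline{G_2}$, where $G_1$ is bounded and holomorphic and $G_2$ is a polynomial.

With $\Lambda=G_2-G_1$ we obtain $|\operatorname{Im}(\lambda_*+\Lambda)|\le\pi/4$. Averaging $\Lambda(z)$ with $\overline{\Lambda(\bar z)}$ preserves this inequality, so we may take $\Lambda$ real.

For $\eta>0$, the function $R_\eta=R_*(1-\eta\pi_1e^\Lambda)$ is real, bounded, holomorphic and congruent to $R_0$. Uniformly almost everywhere on $\mathbb T$,
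$$\varphi_\zeta(R_\eta)=\varphi_\zeta(R_*)\big(1-\eta\pi_1e^{\lambda_*+\Lambda}\big)+O(\eta^2).$$
The function $\pi_1e^{\lambda_*+\Lambda}$ is bounded, and its real part has a positive lower bound. For small $\eta$, therefore, $R_\eta$ is $t$-admissible with $t<t_*$, a contradiction.

*Step 3: regularization.* Take $r\uparrow1$ such that $R_*$ has no zeros on $r\mathbb T$, and put
$$R(z)=R_*(rz)\exp\Big(\big[\log\big(R_*(z)/R_*(rz)\big)\big]_b\Big).$$
The polynomial in the exponent tends to zero. By (5), $R$ has all the required properties when $r$ is close to 1. ∎

## IV. Robustness analysis

### A. General result

Let $V(\omega)=\{\tilde\mu(i\omega):\mu\in\mathcal M\}$. We use the following condition.

**(V)** For each $\omega\ge0$, either $\mathbb C\setminus V(\omega)$ is connected, or $V(\omega')\supset V(\omega)$ for all $\omega'\ge\omega$.

Every compact convex family satisfies (V). So does an interval of discrete delays: $V(\omega)$ is an arc until it becomes, and then remains, the unit circle.

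**Theorem 1.** Let $\mathcal M$ be compact and connected and satisfy (V). If a linear controller (3) stabilizes $\mathcal M$, then so does a predictor (2) with $\hat A=A$ and some finite horizon.

*Proof.* Fix $\mu_0\in\mathcal M$. Put $\Delta_\mu=\tilde\mu-\tilde\mu_0$ and $R_0=-N/\chi_{\mu_0}$. Then
$$\chi_\mu=\chi_{\mu_0}(1+R_0\Delta_\mu),\qquad 1-R_0\tilde\mu_0=D/\chi_{\mu_0}.\tag{6}$$
On some half-plane $\operatorname{Re}s\ge-\alpha_0$, $\alpha_0>0$, all $\chi_\mu$ are holomorphic and zero-free. On it, $R_0(s)$ belongs to
$$O(s)=\{y\in\mathbb C:1+y\Delta_\mu(s)\ne0\text{ for all }\mu\in\mathcal M\}.$$
Choose $\rho>0$ and $\Omega$ such that, on this half-plane, $\rho|\Delta_\mu|\le1/2$ everywhere and $|R_0|<\rho$ for $|\operatorname{Im}s|\ge\Omega$.

The map $y\mapsto\tilde\mu_0(i\omega)-1/y$ sends $O(i\omega)$ onto the complement of $V(\omega)$ in the Riemann sphere. It sends $0$ to $\infty$ and $R_0$ to $D/N$. By (V), $D/N$ can be joined to $\infty$ in that complement. In the second case of (V), the path is $(D/N)(i\omega')$, $\omega'\ge\omega$. Thus a path in $O(i\omega)$ joins $0$ to $R_0(i\omega)$. Negative $\omega$ follow by symmetry.

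Such a path, extended by a short segment, also works for nearby $s$. By compactness, there are $\alpha\in(0,\alpha_0)$ and $\rho_1\ge\rho$ such that a path exists in $O(s)\cap\rho_1\mathbb D$ for $s=-\alpha+i\omega$, $|\omega|\le\Omega$. We choose $\alpha$ so that the line $\Gamma=\{\operatorname{Re}s=-\alpha\}$ contains no eigenvalue of $A$.

Let $\varrho(\omega)\ge\rho$ be even and continuous, equal to $\rho_1$ for $|\omega|\le\Omega$ and to $\rho$ for $|\omega|\ge\Omega+1$. For $s=-\alpha+i\omega$, let $U(s)$ be the component of $O(s)\cap\varrho(\omega)\mathbb D$ that contains 0. It contains $R_0(s)$, and it equals $\rho\mathbb D$ for large $|\omega|$. It is simply connected, because the points $-1/\Delta_\mu(s)$ form a connected set containing $\infty$.

Every compact subset of $U(s)$ lies in $U(s')$ for $s'$ near $s$. Every boundary point of $U(s)$ either has modulus $\varrho(\omega)$ or equals some $-1/\Delta_\mu(s)$, so it is a limit of points outside $U(s')$ as $s'\to s$. By Carathéodory's kernel theorem [17, Thm. 1.8], these two properties imply that the Riemann maps normalized by $\psi(0)=0$, $\psi'(0)>0$ vary continuously, locally uniformly in $\mathbb D$.

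Map the half-plane to the right of $\Gamma$ onto $\mathbb D$ by a real Möbius map. Apply Lemma 2, taking for the zeros of $b$ the images of the $k\le n$ eigenvalues in that half-plane. By (6), $R_0\tilde\mu_0\equiv1$ at these eigenvalues, so $R_0$ is nonzero there. We obtain $R$ with at most $n-1$ zeros and $R(\infty)\neq0$.

Put
$$R_1=\frac{R\,e^{P}}{1+\eta(s+\alpha)},\qquad P=\big[\log(1+\eta(s+\alpha))\big]_b,$$
where $P$ is a polynomial in the disc variable. As $\eta\downarrow0$, $P\to0$. On $\Gamma$, the denominator has modulus at least 1 and tends to 1 on bounded sets. Hence $R_1(s)\in U(s)$ on $\Gamma$ for small $\eta$. Also, $R_1\equiv R_0$ at the $k$ eigenvalues, and $R_1$ has a simple zero at infinity.

Choose a real polynomial $N_1$ of degree $n-1$ with the same zeros as $R_1$ in $\operatorname{Re}s\ge-\alpha$. Normalize it so that $\chi=-N_1/R_1=s^n(1+O(1/s))$, and put
$$D_1=\chi+N_1\tilde\mu_0=\chi(1-R_1\tilde\mu_0).$$
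Then $1-D_1/a$ is holomorphic and $O(1/|s|)$ in $\operatorname{Re}s\ge-\alpha$. By the Paley–Wiener theorem it equals $\tilde K_1$ with $e^{\alpha\tau}K_1\in L^2(0,\infty)$. In particular, $K_1\in L^1$.

The functions $D_1-N_1\tilde\mu=\chi(1+R_1\Delta_\mu)$ have no zeros on $\Gamma$. For $\mu=\mu_0$ they have none to its right. Zero exclusion and Lemma 1 finish the proof. ∎

*Remark.* Connectedness cannot be dropped. Let $A=B=1$ and $\tilde\mu_k=ke^{-s\delta}$ for $k=1,2$. With $g=2\ln2\cdot e^{(1-s)\delta}/(s+1)$, the controller
$$N=(s+1)e^{s\delta}(1-e^g),\qquad D=(s+1)(2-e^g)$$
has the form (3). It gives $\chi_{\mu_1}=s+1$ and $\chi_{\mu_2}=(s+1)e^g$, so it stabilizes both plants.

For a stabilizing predictor, $N$ would be a nonzero constant. Then $G=e^{s\delta}\chi_{\mu_1}/N$ would omit 0 and 1 in $\mathbb C_+$, with $G(1)=-1$. Ahlfors's form of Schottky's theorem [18] states that a holomorphic $f$ omitting 0 and 1 in $\mathbb D$ obeys $\ln|f(z)|\le(7+\ln^+|f(0)|)\frac{1+|z|}{1-|z|}$. It gives $\ln|G(s)|\le7s$ for real $s\ge1$, which is impossible if $\delta>7$.

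### B. Long delays: the horizon threshold

Consider the discrete delays in $[\delta_-,\delta_+]$, where $\delta_\pm=\delta\pm\varepsilon$ and $\varepsilon\le\delta$. Define three margins as the supremum of the $\varepsilon$ for which this family is stabilized by

- an exact predictor for the delay $\delta$, with any gain $F$: $m_{\rm ex}(\delta)$;
- a predictor with horizon $h\ge\delta$, with any model and gain: $m(\delta,h)$;
- a linear controller (3): $m_{\rm lin}(\delta)$.

Clearly $m_{\rm ex}\le m\le m_{\rm lin}$. By Theorem 1, $\sup_hm(\delta,h)=m_{\rm lin}(\delta)$ for every $\delta>0$.

Let $a_+$ be the monic factor of $a$ that carries its zeros in $\mathbb C_+$. Put
$$\|g\|_+=\min\{\|f\|_\infty:f\in H^\infty,\ f\equiv g\ (\mathrm{mod}\ a_+)\},\qquad\gamma(\delta)=\|se^{s\delta}\|_+.$$
This is a submultiplicative norm on the finite-dimensional algebra of residues. For each zero $p$ of $a_+$ we have $\gamma(\delta)\ge|p|e^{\delta\operatorname{Re}p}$.

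We use the Nevanlinna–Pick theorem in the following form [19]. For real $g\not\equiv0$, the minimizer is $\pm\|g\|_+\,b(-s)/b(s)$, where $b$ is a real monic Hurwitz polynomial with $\deg b<\deg a_+$. Pick's criterion also gives a formula for computation. If $(A_+,B_+)$ is the part of the plant with spectrum in $\mathbb C_+$, then
$$\gamma(\delta)=\big\|W^{-1/2}A_+e^{A_+\delta}W^{1/2}\big\|,\qquad A_+W+WA_+^T=B_+B_+^T,$$
with the spectral matrix norm.

The upper bounds concern the function
$$f=-\varepsilon sN/\chi_-,\qquad\text{where }\chi_\pm=D-Ne^{-s\delta_\pm}.\tag{7}$$
For a stabilizing controller, $f\in H^\infty$ and $f\equiv\varepsilon se^{s\delta_-}\pmod{a_+}$. Since $\|e^{\pm\varepsilon s}\|_+\to1$ as $\varepsilon\to0$,
$$\|f\|_+=\varepsilon\gamma(\delta)(1+o(1)).\tag{8}$$

**Lemma 3.** Consider a sequence of linear controllers that stabilize the delays in $[\delta_-,\delta_+]$, with $\delta\to\infty$ and $0<\varepsilon\to0$. Then $\limsup|f|\le2$, locally uniformly in $\mathbb C_+$.

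*Proof.* For $0\le\vartheta\le1$ and $s=i\omega$, the number $(1-\vartheta\varepsilon s)/(1+\vartheta\varepsilon s)$ equals $e^{-st}$ for some $t\in[0,2\varepsilon]$. Therefore
$$D-Ne^{-s\delta_-}\frac{1-\vartheta\varepsilon s}{1+\vartheta\varepsilon s}=\chi_-\,\frac{1+\vartheta(\varepsilon s-2e^{-s\delta_-}f)}{1+\vartheta\varepsilon s}$$
has no imaginary zeros. By zero exclusion in $\vartheta$, it has none in $\overline{\mathbb C}_+$. Hence $1+\varepsilon s-2e^{-s\delta_-}f$ omits $(-\infty,0]$.

Let $Z$ be its principal square root, and let $Z_0=\sqrt{1+\varepsilon s}$. Then $\operatorname{Re}Z>0$ and $\operatorname{Re}Z_0\ge1$. The functions $C=(1-Z)/(1+Z)$ and $C_0=(1-Z_0)/(1+Z_0)$ have modulus at most 1, and
$$G:=e^{s\delta_-}(C-C_0)=\frac{4f}{(1+Z)(1+Z_0)(Z+Z_0)}\in H^\infty.$$

On the axis, $|G|\le1+|C_0|\le2$, and $C_0\to0$ pointwise. The Poisson formula gives $\limsup|G|\le1$ locally uniformly. It follows that $C=C_0+e^{-s\delta_-}G\to0$, so $Z\to1$ and $f=(2+o(1))G$, locally uniformly. ∎

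A short horizon imposes a second constraint.

**Lemma 4.** Let a predictor with horizon $h=2\delta-\ell$ stabilize the two delays $\delta_\pm$, where $\ell\ge0$ and $h\ge\delta_+$. Put
$$S_\pm(s)=e^{-sh}\frac{\chi_\pm(-s)}{\chi_\pm(s)},\qquad\nu(s)=\frac{N(-s)}{N(s)}.$$
Then $|S_\pm|<1$ in $\mathbb C_+$, and
$$e^{s(h-\delta_+)}(S_+-S_-)=2w(2\varepsilon s)\,f\,\big(\nu+e^{-s\ell}S_+\big).\tag{9}$$
Both sides of (9) have modulus at most 2 in $\mathbb C_+$.

*Proof.* All delays in $\chi_\pm$ lie in $[0,h]$, so $S_\pm\in H^\infty$. These functions are unimodular on the axis and tend to zero as $s\to+\infty$. Thus $|S_\pm|<1$.

Write $w$ for $w(2\varepsilon s)$. From (7),
$$\frac{\chi_+}{\chi_-}=1-2wfe^{-s\delta_-},\qquad\frac{S_+\chi_+-S_-\chi_-}{\chi_-}=2wf\nu\,e^{-s(h-\delta_+)}.$$
Substituting the first identity into the second gives (9), because $\delta_-+\delta_+-h=\ell$.

The right side of (9) belongs to $H^\infty$, since $f\nu=-\varepsilon sN(-s)/\chi_-$. The left side has modulus at most 2 on the axis. The maximum principle completes the proof. ∎

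We turn to the constructions. Write $A=\operatorname{diag}(A_1,A_2)$, where $A_2$ carries the eigenvalues with negative real part. A predictor for the first block extends to the whole plant with $F=(F_1,0)$. This preserves stability, the horizon, exactness and $\gamma$. In Lemmas 5 and 6 we may therefore assume that $a=a_+a_0$, where $a_0$ has only imaginary zeros.

The polynomials $[e^{s\delta}]_a/\gamma(\delta)$ are bounded modulo $a_+$ and tend to zero modulo $a_0$. Every sequence $\delta\to\infty$ thus has a subsequence along which
$$[e^{s\delta}]_a/\gamma(\delta)\to j,\qquad j\equiv0\ (\mathrm{mod}\ a_0),\qquad\|sj\|_+=1.\tag{10}$$
Fix such a subsequence.

**Lemma 5.** For each $\kappa>1$ there is a real monic Hurwitz polynomial $M$ of degree $n$ with $\|s[Mj]_a/M\|_\infty<\kappa$.

*Proof.* Let $k=\deg a_+$. Write $sj\equiv\pm b(-s)/b(s)\pmod{a_+}$ as in the Nevanlinna–Pick theorem. For $\lambda>0$ put
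$$b_1=b(s)(s+1)^{k-1-\deg b},\qquad M=(s+\lambda)\,b_1(s)\,a_0(s+\lambda).$$
Then $[Mj]_a=a_0P_\lambda$, where $P_\lambda=[Mj/a_0]_{a_+}$. As $\lambda\to0$,
$$P_\lambda\to[sb_1j]_{a_+}=\pm b(-s)(s+1)^{k-1-\deg b}.$$
On the axis, $|sa_0(s)|\le|(s+\lambda)a_0(s+\lambda)|$. The norm in question is therefore at most $\|P_\lambda/b_1\|_\infty$, which tends to 1. ∎

**Lemma 6.** Fix a real monic Hurwitz polynomial $M$ of degree $n$ and numbers $0\le r<1$, $\ell\ge0$, $\eta>0$, $c>0$. Put
$$S(s)=re^{-s\ell}w(\eta s),\qquad v=c\,s\,[M(1-S)j]_a/M,$$
and suppose that
$$\|v\|_\infty<1-r^2.\tag{11}$$
Let $\varepsilon=c/\gamma(\delta)$. For all large $\delta$ in the subsequence (10), one predictor stabilizes all probability measures on $[\delta_-,\delta_+]$. Its horizon is $2\delta+L$, with $L$ independent of $\delta$. If $n=1$, the horizon $2\delta-\ell$ suffices. If $r=0$, an exact predictor suffices.

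*Proof.* *Design.* Since $M(1-S)$ is nonzero at the zeros of $a_+$, we have $v\not\equiv0$. Put
$$E_*(s)=S(-s)\big(1-S(-s)\big)\frac{v(s)}{v(-s)},\qquad d=\frac{1-r}{1+r}\big(1-r^2-\|v\|_\infty\big).$$
Note that $0<d\le(1-r)^2$. On the axis, $E_*$ is continuous and vanishes at infinity. Fourier transforms of test functions are dense among such functions. We can therefore choose $E$ with $\|E-E_*\|_\infty<d/2$ that is the two-sided Laplace transform of a real smooth function supported in some $[-L,L]$.

If $r=0$ or $n=1$, take $E=E_*$ instead. For $r=0$ this is zero. For $n=1$ and $M=s+\lambda$, it satisfies
$$ME=(s-\lambda)S(-s)\big(1-S(-s)\big).\tag{12}$$
In all cases define
$$\chi=M\big(1-S+Ee^{-2s\delta}\big),\qquad N=-[e^{s\delta}\chi]_a,\qquad D=\chi+Ne^{-s\delta}.\tag{13}$$

*Horizon.* For large $\delta$, all delays in $D$ lie in $[0,h]$ with $h=2\delta+L$. In the case (12) we may take $h=2\delta-\ell$. The function $1-D/a$ is entire, is $O(1/|s|)$ in $\overline{\mathbb C}_+$, and is $O(e^{h|\operatorname{Re}s|})$ everywhere. By the Paley–Wiener theorem it equals $\tilde K$ with $K\in L^2(0,h)$.

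*Nominal stability.* On the axis,
$$|1-S|-|E_*|=|1-S|(1-|S|)\ge d.$$
For large $\delta$, the function $Ee^{-2s\delta}/(1-S)$ thus lies in $H^\infty$ and has norm less than 1. Hence $\chi$ has no zeros in $\overline{\mathbb C}_+$.

*Robust stability.* For a probability measure $\mu$ on $[\delta_-,\delta_+]$,
$$\chi_\mu=\chi+\varepsilon sNe^{-s\delta}\vartheta_\mu,\qquad\vartheta_\mu(s)=\int\frac{\tau-\delta}{\varepsilon}\,w\big((\tau-\delta)s\big)\,\mu(d\tau).$$
We have $|\vartheta_\mu(i\omega)|\le1$ and $|\vartheta_\mu(i\omega)-\vartheta_\mu(0)|\le\varepsilon|\omega|$, and $\vartheta_\mu(0)$ is real.

Since $\varepsilon$ decays exponentially, $\varepsilon[MEe^{-s\delta}]_a\to0$. Together with (10), this gives $\varepsilon sN/M\to-v$ uniformly on the axis. With $z=e^{-i\omega\delta}$, therefore,
$$\chi_\mu/M=1-S+Ez^2-\vartheta_\mu vz+o(1),\tag{14}$$
uniformly in $\omega$ and $\mu$.

As $S$ and $E$ vanish at infinity and $\|v\|_\infty<1$, the expression (14) is nonzero outside a fixed frequency interval when $\delta$ is large. Inside that interval it differs by at most $d/2+o(1)$ from
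$$\Psi=1-S+E_*z^2-\vartheta vz,\qquad\vartheta=\vartheta_\mu(0)\in[-1,1].$$

Where $v\ne0$, put $\xi=vz/|v|$, $Y=(1-S)\bar\xi$ and $X=\bar\xi\Psi$. Then $X=Y+\bar S\bar Y-\vartheta|v|$, and so
$$X-\bar S\bar X=(1-|S|^2)Y-\vartheta|v|(1-\bar S).$$
Consequently,
$$(1+r)|\Psi|\ge|1-S|\big(1-|S|^2-|v|\big)\ge(1+r)d.$$
By continuity this also holds at the zeros of $v$. Thus (14) never vanishes when $\delta$ is large. Zero exclusion and Lemma 1 give the required predictor.

*The case $r=0$.* Here $\chi=M$. The pair $(A,e^{-A\delta}B)$ is controllable, so some exact predictor has nominal characteristic function $M$ [1]. The conditions $D-Ne^{-s\delta}=M$, $D\equiv0\pmod a$ and $\deg N<n$ determine $N$ and $D$. That predictor is therefore (13). ∎

We can now prove the main result.

**Theorem 2.** Let $(A,B)$ be a controllable single-input pair with an eigenvalue in $\mathbb C_+$. As $\delta\to\infty$,
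$$\gamma(\delta)\,m_{\rm ex}(\delta)\to1,\qquad\gamma(\delta)\,m_{\rm lin}(\delta)\to2.$$
For horizons $h=h(\delta)\ge\delta$,
$$\gamma(\delta)\,m(\delta,h)\to\begin{cases}1,&\text{if }h-2\delta\to-\infty,\\2,&\text{if }h-2\delta\to+\infty.\end{cases}$$
The same limits hold if the margins are defined using all probability distributions on $[\delta-\varepsilon,\delta+\varepsilon]$.

*Proof.* *Upper bounds.* Suppose that the mismatch $\varepsilon=c/\gamma(\delta)$, $c>0$, is tolerated along a sequence $\delta\to\infty$. By Lemma 3 and Montel's theorem, a subsequence of the functions $f$ converges locally uniformly to some $f_\infty$ with $\|f_\infty\|_\infty\le2$. By (8),
$$c=\|f_\infty\|_+\le\|f_\infty\|_\infty\le2.$$

Now suppose that the controllers are predictors with $2\delta-h\to\infty$. Replace $h$ by $\max\{h,\delta_+\}$ and apply Lemma 4. The ratio $\nu$ does not change when $N$ is scaled to have a unit coefficient vector. Along a further subsequence, it therefore converges off a finite set to $\nu_\infty=N_\infty(-s)/N_\infty(s)$, where $N_\infty$ is a nonzero real polynomial.

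Since $\ell\to\infty$, Lemma 4 gives $|f_\infty\nu_\infty|\le1$ in $\mathbb C_+$ off that set. But $|\nu_\infty|=1$ on the axis, and $f_\infty$ is bounded. Hence $\|f_\infty\|_\infty\le1$ and $c\le1$.

*Lower bounds.* It suffices to argue along subsequences satisfying (10). For $c<1$, use Lemma 5 with $c\kappa<1$ and Lemma 6 with $r=0$.

For $c<2$, choose $r\in[0,1)$ and $\kappa>1$ with $c\kappa<1+r$. Take $M$ from Lemma 5 and $\ell=0$. As $\eta\to0$,
$$\|v\|_\infty\to c(1-r)\,\|s[Mj]_a/M\|_\infty<1-r^2.$$
Lemma 6 applies for a fixed small $\eta$. Its horizon $2\delta+L$ is eventually less than $h$ when $h-2\delta\to+\infty$.

The upper bounds use only discrete delays, while the constructions cover all probability distributions. This proves the last assertion. ∎

### C. Special case: a first-order plant

For $n=1$ and $A=p>0$, we have $\gamma(\delta)=pe^{p\delta}$. The window left open by Theorem 2 can then be described completely.

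**Theorem 3.** Let $n=1$ and $A=p>0$. For every fixed $\ell\ge0$,
$$\lim_{\delta\to\infty}pe^{p\delta}\,m(\delta,2\delta-\ell)=\frac{2}{1+\sqrt{1-e^{-2p\ell}}}.\tag{15}$$
In particular, the horizon $2\delta$ already gives the full factor 2.

*Proof.* Put $q=e^{-p\ell}$. Differentiation shows that the right side of (15) equals
$$\sup_{0\le r<1}\frac{1-r^2}{1-qr}.\tag{16}$$

For the lower bound, apply Lemma 6 with $M=s+\lambda$. Here $j=1/p$ and
$$\|v\|_\infty=c\,(1+\lambda/p)\big(1-qr\,w(\eta p)\big).$$
Condition (11) holds for small $\lambda$ and $\eta$ whenever $c<(1-r^2)/(1-qr)$.

For $\ell=0$, the upper bound is contained in Theorem 2. Let $\ell>0$, and suppose that $\varepsilon=c/\gamma(\delta)$ is tolerated along a sequence $\delta\to\infty$. Then $f(p)\to c$. In Lemma 4, put $\sigma_\pm=S_\pm(p)\in(-1,1)$. By (9), $\sigma_+-\sigma_-\to0$.

The function
$$e^{s(h-\delta_+)}\left(\frac{S_+-\sigma_-}{1-\sigma_-S_+}-\frac{S_--\sigma_-}{1-\sigma_-S_-}\right)$$
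is the function (9) multiplied by $(1-\sigma_-^2)/\big((1-\sigma_-S_+)(1-\sigma_-S_-)\big)$. It therefore belongs to $H^\infty$, and its modulus on the axis is at most 2. Evaluating it at $p$ and using $\nu=1$, we obtain
$$w(2\varepsilon p)\,f(p)\,(1+q\sigma_+)\le1-\sigma_-\sigma_+.$$
Along a subsequence, $\sigma_\pm\to\sigma\in[-1,1]$. Then $c\le(1-\sigma^2)/(1-q|\sigma|)$, which is at most (16). ∎

The designs that approach (15) are explicit. By (12) and (13), their nominal characteristic function is
$$(s+\lambda)\big(1-S(s)\big)+(s-\lambda)\,S(-s)\big(1-S(-s)\big)\,e^{-2s\delta}.$$
The second term is the echo described in Section II-C.

## V. Conclusions

For the single-input plants and uncertainty families of Theorem 1, choosing the predictor's model freely gives all the robust stabilizability available to linear controllers (3). For a long uncertain delay, this freedom is worth asymptotically a factor of two. Obtaining that factor takes an input history about twice as long as the delay, and substantially shorter histories give no leading-order gain.

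These results concern stability alone. The near-optimal designs use slow closed-loop poles, and Theorem 1 gives no bound on the horizon. Multi-input plants, uncertainty in $A$, and the shape of the transition for $n>1$ are not treated here.
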